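# Constrained Bayesian Reinforcement Learning with an Optimal Number of Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many beliefs are needed to solve constrained Bayesian reinforcement learning by approximate linear programming. Let $H$ be the effective horizon, and suppose the dynamics depend on $G$ unknown distributions with $d$ free parameters in total. Under Dirichlet priors, the error bound of Lee *et al.* [2017] needs $\Omega(H^{d+G})$ beliefs to certify a fixed normalized accuracy. We attain the same accuracy with $O(H^d)$ beliefs, and prove that no scheme of this kind can use fewer in the worst case. For two-outcome unknowns this halves the exponent. The construction extends to arbitrary priors at a polylogarithmic cost, and yields a near-optimal finite state controller that meets the cost constraints in the true Bayesian problem.

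## 1 Introduction

A reinforcement learning agent must learn its environment while it is being rewarded for acting in it. Model-based Bayesian reinforcement learning (BRL) turns this into a planning problem over beliefs about the dynamics [Duff, 2002]. When some behaviours are unsafe, one can assign them costs and bound the expected total, as in a constrained MDP (CMDP) [Altman, 1999; Kim *et al.*, 2012].

The resulting linear program (LP) is infinite. Building on [Poupart *et al.*, 2015], Lee *et al.* [2017] keep finitely many beliefs and let each posterior 'slip' to a retained belief within $L_1$ distance $\epsilon$. Their main theorem bounds the error of the LP value by

$$|V_R^*-\widehat V_R^*|\le\frac{\gamma(\tau-\tau\gamma+C_{\max})R_{\max}}{\tau(1-\gamma)^3}\,\epsilon, \tag{1}$$

where $\tau$ is the slack in the constraints. Values have scale $H=1/(1-\gamma)$, so (1) is informative only when $\epsilon=O(1/H)$. We will see that, under a Dirichlet prior, this forces the belief set to contain every posterior reachable with up to order $H$ observations. With $G$ unknown distributions and $d$ free parameters, there are order $H^{d+G}$ of these.

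Other finite approximations rely on covering numbers [Hsu *et al.*, 2007; Arumugam and Singh, 2022] or on Lipschitz regularity [Saldi, 2019]. Finite-window methods, recently extended to constraints, assume that the filter forgets old observations [Kara and Yüksel, 2022; Zaccaria *et al.*, 2026], whereas old observations of a static parameter stay informative. Kutay *et al.* [2026] bound the loss of finite-memory controllers when the hidden state space is finite. To our knowledge, no earlier result improves on the exponent $d+G$ with an error bound that, like (1), is independent of the state space.

In this paper, we show that the right exponent is $d$. We introduce *balanced slips*, which express a posterior as a normalized geometric mean of retained beliefs. For Dirichlet priors they achieve any fixed normalized accuracy with $O(H^d)$ beliefs, and for arbitrary priors with $O(H^d\log^{d+2G}H)$ beliefs (Theorems 1 and 2). Unlike (1), the guarantee also covers the reward and feasibility of the executed controller. We then prove that $\Omega(H^d)$ beliefs are necessary, however the beliefs and slip probabilities are chosen (Theorem 4).

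## 2 Background

The environment has finite state and action sets $S$ and $A$, an initial state $s_0$, and a discount factor $\gamma\in(0,1)$. Rewards satisfy $R(s,a)\in[0,R_{\max}]$ and costs satisfy $C_k(s,a)\in[0,C_{\max}]$.

The unknown parameter $\theta=(\theta_1,\dots,\theta_G)$ has prior $\mu$. Each *factor* $\theta_g$ is a distribution on $m_g\ge2$ outcomes. We write

$$d=\sum_g(m_g-1),\qquad D=\sum_g m_g=d+G.$$

Given $(s,a)$, an index $g\in\{0,\dots,G\}$ is drawn from a known distribution. If $g\ge1$, the outcome is $o=(g,i)$ with probability $\theta_o=\theta_{gi}$. If $g=0$, the outcome is blank and we put $\theta_o=1$. The next state has a known distribution given $(s,a,o)$, and $o$ can be read from $(s,a,s')$. Thus

$$T_\theta(s'|s,a)=\rho(s'|s,a)\,\theta_{o(s,a,s')}$$

with $\rho$ known. One factor per state-action pair gives the usual tabular model, and shared factors give tied models.

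Let $V_R^\pi$ and $V_{C_k}^\pi$ be the expected discounted reward and costs of a policy $\pi$, averaged over $\mu$. Let $V_R^*$ be the supremum of $V_R^\pi$ over randomized history-dependent policies with $V_{C_k}^\pi\le c_k$ for all $k$. The Bayes update of a belief $b$ is $b^o(d\theta)=\theta_o\,b(d\theta)/\mathbb E_b[\theta_o]$.

A *Dirichlet prior* means $\prod_g\mathrm{Dir}(\alpha_g)$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $(m_g)$, and also on $(\alpha_g)$ in statements about Dirichlet priors. For nonnegative count vectors, $|z|$ is the sum of the entries. The Euclidean norm is $\|\cdot\|$.

## 3 Constrained BRL via Balanced Slips

### 3.1 Approximate Linear Programming

A *slip scheme* consists of a finite set $\widehat B$ of nodes, each carrying a belief, an initial node $b_0$, and a kernel $W(b'|b,o)$ on $\widehat B$. This includes the schemes of Lee *et al.* [2017]. It defines a finite CMDP with transitions

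$$\widehat T(s',b'|s,b,a)=\rho(s'|s,a)\,\mathbb E_b[\theta_o]\,W(b'|b,o),\qquad o=o(s,a,s'),$$

and the linear program

$$\begin{aligned}
\widehat V_R^*=\max_{y\ge0}\ &\sum_{s,b,a}R(s,a)y(s,b,a)\\
\text{s.t. }&\sum_{a'}y(s',b',a')=\mathbf 1\{(s',b')=(s_0,b_0)\}+\gamma\sum_{s,b,a}\widehat T(s',b'|s,b,a)y(s,b,a)\quad\forall s',b'\\
&\sum_{s,b,a}C_k(s,a)y(s,b,a)\le c_k\quad\forall k.
\end{aligned} \tag{2}$$

The value of (2) is the constrained optimum of the finite CMDP over all policies. The stationary policy $\pi(a|s,b)\propto y(s,b,a)$, chosen arbitrarily where $y$ vanishes, attains the reward and costs of $y$ in that CMDP [Altman, 1999].

An agent can sample from $W$ itself, so every policy of the finite CMDP can be executed in the true environment. Let $\sigma$ be an independent time with $\Pr(\sigma=t)=(1-\gamma)\gamma^t$. Let $P$ and $\widehat P$ be the laws of $(\sigma,(s_t,b_t,a_t)_{t\le\sigma})$ in the true Bayesian environment and in the finite CMDP.

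We call a scheme *$\eta$-faithful* if $\mathrm{TV}(P,\widehat P)\le\eta$ for every policy and every environment with the given factors, prior and discount. Since $V_R^\pi=H\,\mathbb E[R(s_\sigma,a_\sigma)]$, faithfulness gives

$$|V_R^\pi-\widehat V_R^\pi|\le\eta HR_{\max},\qquad|V_{C_k}^\pi-\widehat V_{C_k}^\pi|\le\eta HC_{\max}. \tag{3}$$

### 3.2 Rounding the Counts

Our nodes are vectors $z=(z_1,\dots,z_G)$ of fractional counts, with beliefs $b_z(d\theta)\propto\prod_o\theta_o^{z_o}\,\mu(d\theta)$. The initial node is $z=0$. Each counter $z_g$ stores its frequencies finely and its total coarsely.

Fix an integer $n\ge1$ and $\delta\in(0,1]$. Define *levels* by $\nu_0=0$ and

$$\nu_{j+1}=\nu_j+\Delta_j,\qquad\Delta_j=1+\lfloor\delta\nu_j(\nu_j/n)^{1/4}\rfloor,$$

stopping at the first $\nu_J\ge n$. Then $\nu_1=1$, $\nu_{j+1}\le2\nu_j$ for $j\ge1$, and $\nu_J\le2n$.

For a factor with $m$ outcomes, put $M_\nu=\lceil2m^2\sqrt{\nu n/\delta}\,\rceil$ and $Q_\nu=\{(l/M_\nu)^2:l=0,\dots,M_\nu\}$. A counter is either zero or equals $\nu x$, where $\nu\geq1$ is a level and $x$ is a probability vector with at least $m-1$ coordinates in $Q_\nu$. A counter at level $\nu_J$ is *saturated*, and so is any node containing it.

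**Algorithm 1** Slip from node $z$ after outcome $o$

1. If $o$ is blank, or $o=(g,i)$ and $z_g$ is saturated, return $z$.
2. Let $|z_g|=\nu_j$ and $x=(z_g+e_i)/(\nu_j+1)$.
3. Set $\nu'=\nu_{j+1}$ with probability $1/\Delta_j$, and $\nu'=\nu_j$ otherwise.
4. Set aside a largest coordinate of $x$. Independently round each other coordinate to one of its two neighbours in $Q_{\nu'}$, preserving its mean. Adjust the remaining coordinate so that the result $x'$ sums to one.
5. Return $z$ with $z_g$ replaced by $\nu'x'$.

Each rounded coordinate moves by at most $2/M_{\nu'}\le1/m^2$, so the adjusted coordinate stays positive. Also $\mathbb E\nu'=\nu_j+1$ and $\mathbb E[x'|\nu']=x$. Hence the successor $z'$ of an unsaturated node satisfies

$$\mathbb E z'=z+e_o, \tag{4}$$

where $e_o=0$ for a blank outcome.

We remark that step 3 is an approximate counter in the manner of Morris [1978], and that randomized updates of a frequency on a grid are classical in finite-memory estimation [Leighton and Rivest, 1986]. Poupart *et al.* [2015] interpolate beliefs arithmetically, which Lee *et al.* [2017] observe does not carry over to Dirichlet beliefs. Equation (4) interpolates their logarithms.

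## 4 Theoretical Analysis

In this section, we first bound the error caused by balanced slips for a single policy. We then analyze Algorithm 1, and finally add the constraints.

Suppose that all beliefs have positive densities with respect to $\mu$. The slip at $(b,o)$ is *balanced* if

$$\kappa(b,o)=\sum_{b'}W(b'|b,o)\log\frac{b^o(\theta)}{b'(\theta)}$$

does not depend on $\theta$. Integrating against $b^o$ then gives $\kappa(b,o)=\sum_{b'}W(b'|b,o)\,\mathrm{KL}(b^o\|b')\ge0$.

**Lemma 1.** *Suppose that $b_0=\mu$ and that all slips from a set $\mathcal G$ of nodes are balanced. Let $\varrho$ be the first time that $b_t\notin\mathcal G$. Then, for every policy,*

$$\mathrm{TV}(P,\widehat P)\le P(\varrho<\sigma)+\Big(\tfrac12\,\mathbb E_P\sum_{t<\varrho\wedge\sigma}\kappa(b_t,o_t)\Big)^{1/2}.$$

*Proof.* Let $\omega$ consist of $\sigma$ and the trajectory stopped at $\varrho\wedge\sigma$. Let $P'$ be the true joint law of $(\omega,\theta)$, and put $P''(\omega,d\theta)=\widehat P(\omega)\,b_{\varrho\wedge\sigma}(d\theta)$. The policy, slip, stopping and known transition probabilities are common to both laws. Therefore

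$$\frac{dP'}{dP''}=\frac{b_0(\theta)}{b_{\varrho\wedge\sigma}(\theta)}\prod_{t<\varrho\wedge\sigma}\frac{\theta_{o_t}}{\mathbb E_{b_t}[\theta_{o_t}]}=\prod_{t<\varrho\wedge\sigma}\frac{b_t^{o_t}(\theta)}{b_{t+1}(\theta)}.$$

Under $P'$, given $\theta$, $\sigma$, the past and $o_t$, the next node has law $W(\cdot|b_t,o_t)$. For fixed $\theta$ the logarithms of the factors are bounded, and $\mathbb E\sigma<\infty$. Hence

$$\mathrm{KL}(P'\|P'')=\mathbb E_P\sum_{t<\varrho\wedge\sigma}\kappa(b_t,o_t).$$

Pinsker's inequality now bounds the distance between the two laws of $\omega$. On $\{\varrho\ge\sigma\}$, $\omega$ is the whole trajectory. So $P(E)-\widehat P(E)$ is at most this distance plus $P(\varrho<\sigma)$ for every event $E$. □

Measuring belief projections by relative entropy goes back at least to Boyen and Koller [1998], who use mixing to control the accumulated error. Lemma 1 needs no mixing. Balanced slips with $\kappa\le\epsilon^2$ contribute at most $\epsilon\sqrt{H/2}$, whereas the errors behind (1) accumulate as $\epsilon H$.

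**Lemma 2.** *Algorithm 1 uses $|\widehat B|\lesssim n^d\delta^{-d/2-G}$ nodes.*

*Proof.* Consider a factor with $m$ outcomes, and let $1\le2^l\le2n$. The interval $[2^l,2^{l+1})$ contains $O(\delta^{-1}(n/2^l)^{1/4})$ levels. Each has at most $m(M_\nu+1)^{m-1}\lesssim(2^ln/\delta)^{(m-1)/2}$ counter values. Since $(m-1)/2>1/4$, the sum over $l$ is geometric and is $O(n^{m-1}\delta^{-(m-1)/2-1})$. Multiply over the factors. □

For the next lemmas, let $\mu$ be Dirichlet or supported away from the boundary of the simplices. Then $F(z)=\log\int\prod_o\theta_o^{z_o}d\mu$ is smooth for $z\ge0$, with Hessian $\mathrm{Cov}_{b_z}(\log\theta)$. By (4), every slip from an unsaturated node is balanced, with

$$\kappa(b_z,o)=\mathbb EF(z')-F(z+e_o). \tag{5}$$

Let $Z(z,o)$ be the convex hull of the possible successors $z'$. We call an unsaturated node $z$ *$v$-regular* if, for all $o$, all $y\in Z(z,o)$ and all $g,i$,

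$$\mathrm{Var}_{b_y}\langle y_g,\log\theta_g\rangle\le v,\qquad y_{gi}\,\mathrm{Var}_{b_y}(\log\theta_{gi})\le v. \tag{6}$$

**Lemma 3.** *For every $\theta$ and every policy, the expected sum of $\kappa(b_t,o_t)$ over all times at which the node is $v$-regular is at most $6Gv\delta$.*

*Proof.* Consider one update of a counter with $m$ outcomes at level $\nu_j$, holding the other counters fixed. We split the Jensen gap (5) between steps 3 and 4.

Step 3 is deterministic if $\Delta_j=1$. Otherwise $\mathrm{Var}(\nu')=\Delta_j-1$, and by (6) the second derivative of $\nu\mapsto F(\nu x)$ is at most $v/\nu_j^2$ on $[\nu_j,\nu_{j+1}]$. So step 3 contributes at most

$$\frac{v(\Delta_j-1)}{2\nu_j^2}\le\frac{v\delta}{2}\,\nu_j^{-3/4}n^{-1/4}.$$

For step 4, fix $\nu'$ and put $h=1/M_{\nu'}$. Rounding a coordinate $x_i=u^2$ with $lh\le u\le(l+1)h$ has variance

$$\big[(u-lh)((l+1)h+u)\big]\cdot\big[(u+lh)((l+1)h-u)\big]\le h^2x_i,$$

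because the two brackets are nonnegative and sum to $2hu$. Zero coordinates stay zero, and we omit them. The coordinate set aside is at least $1/m$ and its adjustment has variance at most $h^2$. Hence $\sum_i\mathrm{Var}(x_i')/x_i\le2mh^2$.

By (6) and Cauchy–Schwarz, the second derivative of $F$ at $y$ in a direction $\zeta$ within this factor is at most $mv\sum_i\zeta_i^2/y_i$. Thus $mv\sum_iy_i\log y_i-F(y)$ is convex on $Z(z,o)$. For a nonnegative variable $Y$ we have $\mathbb E[Y\log(Y/\mathbb EY)]\le\mathrm{Var}(Y)/\mathbb EY$. So step 4 contributes at most $mv\nu'\cdot2mh^2\le v\delta/n$.

The expected number of updates at level $\nu_j$ is at most $\Delta_j$. Moreover $\sum_{j<J}\Delta_j\le2n$ and

$$\sum_{1\le j<J}\Delta_j\nu_j^{-3/4}\le\int_0^{2n}(u/2)^{-3/4}du=8n^{1/4}.$$

Each factor therefore contributes at most $4v\delta+2v\delta$. □

**Lemma 4.** *For a Dirichlet prior, every unsaturated node is $v$-regular with $v=\max_{g,i}\{m_g+|\alpha_g|,\ 1+1/\alpha_{gi}\}$.*

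*Proof.* Drop the index $g$. The covariance of $\log\theta$ under $b_y$ is $\mathrm{diag}(\psi'(\alpha_i+y_i))-\psi'(|\alpha|+|y|)\mathbf 1\mathbf 1^\top$, where the trigamma function satisfies $1/u\le\psi'(u)\le1/u+1/u^2$. The first quantity in (6) is thus at most $|y|+m-|y|^2/(|\alpha|+|y|)\le m+|\alpha|$. The second is at most $1+1/\alpha_i$. □

For other priors regularity can fail at some nodes, but the next lemma shows that these are rarely visited. From now until the end of the section, fix $\eta\in(0,1]$ and put

$$n=\lceil2H\log(4G/\eta)\rceil,\qquad\ell=\log(eH/\eta).$$

**Lemma 5.** *Suppose that $\theta_{gi}\ge\eta/(4Hm_g)$ for all $g,i$, $\mu$-almost surely. There is $v$ with $1\le v\lesssim\ell^2/\eta^2$, independent of $\mu$ and $\delta$, such that under every policy, with probability at least $1-\eta/4$, all unsaturated nodes visited are $v$-regular.*

*Proof.* Note that $|\log\theta_{gi}|\lesssim\ell$ and $\log(2n)\lesssim\ell$. Define

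$$\Psi(z,\theta)=\sum_{g,i}z_{gi}\log\frac{z_{gi}}{|z_g|\theta_{gi}},\qquad\Lambda(z)=-\log\int e^{-\Psi(z,\theta)}\mu(d\theta).$$

Both are nonnegative, and $b_z$ has density $e^{\Lambda(z)-\Psi(z,\theta)}$. The function $\Psi$ is convex and positively homogeneous in $z$.

*Step 1: it suffices to bound $\Lambda$.* The density formula gives $b_y(\Psi>\Lambda(y)+u)\le e^{-u}$, so $\mathbb E_{b_y}\Psi^2\le(\Lambda(y)+2)^2$. Up to sign and an additive constant, $\langle y_g,\log\theta_g\rangle$ is the $g$-th block of $\Psi$, which lies in $[0,\Psi]$. So the first quantity in (6) is at most $(\Lambda(y)+2)^2$.

Adding $|y_g|\theta_{gi}-y_{gi}$ to each term of $\Psi$ makes all terms nonnegative without changing the sum. For $y_{gi}>0$, put $u=\log(y_{gi}/(|y_g|\theta_{gi}))\le O(\ell)$. Then

$$\Psi(y,\theta)\ge y_{gi}(u-1+e^{-u})\ge\frac{y_{gi}u^2}{2+\max(u,0)}.$$

So the second quantity in (6) is $O(\ell(\Lambda(y)+2))$. It remains to show that, with the stated probability, $\Lambda\lesssim\ell/\eta$ on $Z(z,o)$ for every visited unsaturated $z$ and every $o$.

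*Step 2: comparison with the true parameter.* Partition the parameter set into $O(\ell n)^D$ cells on which each $\log\theta_{gi}$ varies by at most $1/n$. With probability at least $1-\eta/8$, the true $\theta$ lies in a cell of prior mass $e^{-O(\ell)}$. If all $|y_g|\le2n$, then $\Psi(y,\cdot)$ varies by at most $2G$ on that cell. Hence $\Lambda(y)\le\Psi(y,\theta)+O(\ell)$ for all such $y$.

*Step 3: one update.* By subadditivity, adding $e_o$ raises $\Psi$ by at most $\log(1/\theta_o)$. The rescaling in Algorithm 1 at most doubles it. The rounding preserves totals and changes each count by at most $2m\nu'/M_{\nu'}\le1$, so it adds $O(\ell)$. By convexity, $\Psi(y,\theta)\le2\Psi(z,\theta)+O(\ell)$ on $Z(z,o)$.

*Step 4: a maximal inequality.* Fix $\theta$. Algorithm 1 does not depend on the prior, so we may study it through the uniform prior. Let $u_z=e^{\Lambda_u(z)-\Psi(z,\cdot)}$ be the corresponding densities. The set of $\theta'$ with $\theta'_g\ge(1-\frac1{2n})z_g/|z_g|$ for every nonzero $z_g$ has uniform measure at least $(2n)^{-d}$, and $\Psi(z,\theta')\le2G$ on it. Thus $\Lambda_u(z)\lesssim\ell$ at every node.

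An exact Bayes update changes $\log u_z(\theta)$ by a quantity whose conditional mean is a relative entropy, and so is nonnegative. By Lemmas 3 and 4 for the uniform prior, the slips from unsaturated nodes lower $\log u_z(\theta)$ by $O(1)$ in total expectation.

Let $\varrho'$ be the first time that the node is saturated or $\Psi(z_t,\theta)>\lambda$. Since $u_0=1$, we obtain $\mathbb E\Psi(z_{t\wedge\varrho'},\theta)\lesssim\ell$ for every $t$. By Markov's inequality, for a suitable $\lambda\lesssim\ell/\eta$, all visited unsaturated nodes have $\Psi\le\lambda$ with probability at least $1-\eta/8$. Together with Steps 2 and 3, this gives the required bound on $\Lambda$. □

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\eta\in(0,1]$, Algorithm 1 yields an $\eta$-faithful scheme with*

$$|\widehat B|\lesssim\big(H\log(e/\eta)\big)^d\times\begin{cases}\eta^{-(d+2G)}&\text{for a Dirichlet prior,}\\[2pt]\big(\eta^{-2}\log(eH/\eta)\big)^{d+2G}&\text{for an arbitrary prior.}\end{cases} \tag{7}$$

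*In the second case the constant does not depend on the prior.*

*Proof.* For a Dirichlet prior, take $v$ from Lemma 4. For an arbitrary prior, first replace $\mu$ by its image under

$$\theta_{gi}\mapsto\Big(1-\frac\eta{4H}\Big)\theta_{gi}+\frac\eta{4Hm_g},$$

build the beliefs from this image, and take $v$ from Lemma 5. Coupling the outcomes step by step shows that the replacement changes $P$ by at most $\frac\eta{4H}\mathbb E\sigma\le\eta/4$.

Set $\delta=\eta^2/(48Gv)$. Then $\delta n\le H$, so $\Delta_j\le2H$. The number of updates needed to saturate a counter is a sum of independent geometric variables with means $\Delta_j$. The probability that it saturates by time $\sigma$ is therefore at most

$$\prod_{j<J}\Big(1+\frac{\Delta_j}{\gamma H}\Big)^{-1}\le e^{-n/(2H)}\le\frac\eta{4G},$$

where we used $1+u\ge e^{u/2}$ on $[0,2]$.

Apply Lemma 1 with $\mathcal G$ the set of $v$-regular nodes. Saturation and irregularity each contribute at most $\eta/4$ to $P(\varrho<\sigma)$. By Lemma 3, the square-root term is at most $\sqrt{3Gv\delta}=\eta/4$. The total is at most $\eta$, and Lemma 2 gives (7). □

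The main result now follows from the standard device of mixing with a strictly feasible policy. Strict feasibility is needed only in the true problem.

**Theorem 2.** *Suppose that some policy $\pi_0$ has $V_{C_k}^{\pi_0}\le c_k-\tau$ for all $k$, where $\tau>0$ and $\eta HC_{\max}\le\tau/2$. For any $\eta$-faithful scheme, and in particular for the scheme of size (7), LP (2) is feasible and*

$$|V_R^*-\widehat V_R^*|\le\mathcal E\overset{\text{def}}{=}\frac{(\tau-\tau\gamma+C_{\max})R_{\max}}{\tau(1-\gamma)^2}\,\eta. \tag{8}$$

*The LP remains feasible with budgets $c_k-\eta HC_{\max}$. Its optimal controller $\pi$, executed in the true environment, then satisfies*

$$V_{C_k}^\pi\le c_k\quad\forall k,\qquad V_R^\pi\ge V_R^*-2\mathcal E.$$

*Proof.* Put $e_R=\eta HR_{\max}$ and $e_C=\eta HC_{\max}$, so that $\mathcal E=e_R+(e_C/\tau)HR_{\max}$. Mixing a policy with $\pi_0$ at weight $w$ means running $\pi_0$ in its place with probability $w$. This loses at most $wHR_{\max}$ in reward.

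Mix any truly feasible policy at weight $e_C/\tau$. Its true costs become at most $c_k-e_C$, so by (3) it is feasible in the finite CMDP. Hence $\widehat V_R^*\ge V_R^*-\mathcal E$.

Conversely, an optimal policy of the finite CMDP has true costs at most $c_k+e_C$ and true reward at least $\widehat V_R^*-e_R$. Mixing at weight $e_C/(\tau+e_C)$ makes it truly feasible. Hence $V_R^*\ge\widehat V_R^*-\mathcal E$.

For the reduced budgets, the first argument with weight $2e_C/\tau$ shows that the LP is feasible with value at least $V_R^*-2\mathcal E+e_R$. Applying (3) to its optimal controller gives both remaining claims. □

## 5 Lower Bounds

Throughout this section the prior is Dirichlet. We first determine what the hypothesis of (1) costs, and then show that no slip scheme improves on $H^d$.

### 5.1 Slips to $\epsilon$-Close Beliefs

As in [Lee *et al.*, 2017], call a scheme *$\epsilon$-close* if $b_0=\mu$, every node is a posterior with integer counts, and every $W(\cdot|b,o)$ is supported within $L_1$ distance $\epsilon$ of $b^o$.

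**Theorem 3.** *There is $a_0>0$, depending only on the prior, such that every $\epsilon$-close scheme has $|\widehat B|\ge(a_0/\epsilon)^D/D!$ and is $\gamma^{a_0/\epsilon}$-faithful.*

*Proof.* We claim that a posterior based on $t$ outcomes is at distance greater than $a_0/\max(t,1)$ from every other posterior with integer counts. For some coordinate $x=\theta_{gi}$, the two marginals are $\mathrm{Beta}(p,q)$ and $\mathrm{Beta}(p+u,q+w)$, where $u\ne0$ and $w$ are integers. Here $p,q\gtrsim1$ and $r=p+q\lesssim t+1$.

Work in the variable $\log(x/(1-x))$. The first log-density is concave, with mode at $x=p/r$ and second derivative $-rx(1-x)$. Put $h=\sqrt{r/(pq)}$, so that $r^{-1/2}\lesssim h\lesssim1$. On the interval $I$ of radius $h$ about the mode, $x(1-x)\asymp1/(rh^2)$. With log-concavity, this shows that the density is $\gtrsim1/h$ on $I$.

The log-ratio $\phi$ of the two densities has $\phi'=u-(u+w)x$ and $\phi''=-(u+w)x(1-x)$. If $u+w=0$, then $|\phi'|\ge1$. Otherwise $\phi''$ has constant sign and $|\phi''|\gtrsim1/(rh^2)$ on $I$. Taking first or second differences with spacing $2h/3$ shows that $|\phi|\gtrsim1/r$ on a third of $I$. The $L_1$ distance is at least $\mathbb E|e^\phi-1|\gtrsim1/r$, which proves the claim.

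So no slip changes the belief during the first $t^*=\lfloor a_0/\epsilon\rfloor$ outcomes. All $\binom{t^*+D}{D}\ge(a_0/\epsilon)^D/D!$ corresponding posteriors must be nodes. Also $\mathrm{TV}(P,\widehat P)\le\Pr(\sigma>t^*)\le\gamma^{a_0/\epsilon}$. □

**Remark.** Bound (1) equals (8) when $\epsilon=\eta/(\gamma H)$, which requires $\Omega((\gamma H/\eta)^{d+G})$ beliefs. Theorems 2 and 3 also show that the error of $\epsilon$-close schemes in fact decays exponentially in $1/\epsilon$. Even this sharper estimate needs order $H^{d+G}$ beliefs to reach a fixed accuracy.

### 5.2 Arbitrary Slip Schemes

Leighton and Rivest [1986] showed that estimating the bias of a coin with $N$ states has squared error $\Omega(1/N)$, and Braverman *et al.* [2020] gave memory lower bounds for the majority of random bits. See [Berg *et al.*, 2023] for a survey. Compressing $n$ samples once, after seeing them all, takes order $n^{d/2}$ values [Hayashi and Tan, 2018].

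Our next lemma supplies a second factor of $n^{d/2}$, which is the price of updating the summary after every sample. Its proof adapts the discrete Alexandrov maximum principle [Kuo and Trudinger, 1990] and uses the equal-volume partitions of Aurenhammer *et al.* [1998]. We write $\mathbb E_t$ for expectation given the history at time $t$.

**Lemma 6.** *Let $\xi_t\in\mathbb R^d$ be bounded, identically distributed, centered, and independent of the history at time $t$. Suppose that $\mathbb E\|\xi_t\|^2\le1$ and, for some $r\in(0,1]$, $\mathbb E|\langle u,\xi_t\rangle|\ge r\|u\|$ for all $u$. Let $U_{t+1}=U_t+\xi_t$, with $U_0$ bounded and known at time $0$. Let $b_{t+1}\in\widehat B$ be drawn from a fixed kernel given $(b_t,\xi_t)$.*

*For $N\ge2$, put $\beta=1-1/N$, and let $\sigma$ be independent with $\Pr(\sigma=t)=(1-\beta)\beta^t$. If $x:\widehat B\to\mathbb R^d$ and $\mathcal A\subseteq\widehat B$ satisfy*

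$$\mathbb E\|x(b_\sigma)-U_\sigma\|^2\le r^2N/32,\qquad\Pr(b_\sigma\in\mathcal A)\ge1/2,$$

*then $|\mathcal A|\ge(r\sqrt N/32)^d$.*

*Proof.* Let $X_t$ be an adapted process of at most linear growth, and put $\bar X_t=\mathbb E_tX_{t+\sigma}$. Then $\bar X_t=(1-\beta)X_t+\beta\,\mathbb E_t\bar X_{t+1}$. For a convex $f$ of at most quadratic growth, let $J_t=\mathbb E_tf(\bar X_{t+1})-f(\mathbb E_t\bar X_{t+1})\ge0$. Convexity gives

$$f(\bar X_t)\le(1-\beta)f(X_t)+\beta\,\mathbb E_tf(\bar X_{t+1})-\beta J_t.$$

Take expectations, multiply by $\beta^t$ and sum. Since $\beta\ge1/2$,

$$\tfrac N2\,\mathbb EJ_\sigma\le\mathbb Ef(X_\sigma)-\mathbb Ef(\bar X_0). \tag{9}$$

Put $Y_t=\mathbb E_tx(b_{t+\sigma})$ and write $Y_{t+1}-\mathbb E_tY_{t+1}=\xi_t+\zeta_t$. Apply (9) to $X_t=x(b_t)-U_t$ and $f=\|\cdot\|^2$. Then $J_t=\mathbb E_t\|\zeta_t\|^2$, so $\mathbb E\|\zeta_\sigma\|\le r/4$.

By the Markov property, $\mathbb E_tY_{t+1}$ is a fixed function of $b_t$. Let $y_1,\dots,y_k$ be its distinct values on $\mathcal A$, and let $\mathbb B$ be the closed unit ball. For $w\in\mathbb R^k$, put $\varphi_w(u)=\max_i(\langle u,y_i\rangle-w_i)$, and consider

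$$w\mapsto\frac1{\mathrm{vol}(\mathbb B)}\int_{\mathbb B}\varphi_w(u)\,du+\frac1k\sum_iw_i.$$

This function is invariant under adding a constant to all $w_i$, and is coercive modulo such shifts. It is differentiable because ties have measure zero. At a minimizer, the derivative in $w_i$ vanishes, so the cell $\mathcal C_i\subseteq\mathbb B$ on which $i$ attains the maximum has volume $\mathrm{vol}(\mathbb B)/k$. Each cell therefore contains points $u_i,u_i'$ with $\|u_i-u_i'\|\ge|\mathcal A|^{-1/d}$.

Define $f(y)=\max_{u\in\mathbb B}(\langle u,y\rangle-\varphi_w(u))$. It is convex and 1-Lipschitz, with $f(y_i)=w_i$, and every point of $\mathcal C_i$ is a subgradient at $y_i$. For any centered random vector $\chi$,

$$\mathbb Ef(y_i+\chi)-f(y_i)\ge\mathbb E\max\{\langle u_i,\chi\rangle,\langle u_i',\chi\rangle\}=\tfrac12\mathbb E|\langle u_i-u_i',\chi\rangle|.$$

Now apply (9) to $X_t=x(b_t)$ and this $f$. Taking $\chi=\xi_t+\zeta_t$ gives

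$$J_t\ge\tfrac12|\mathcal A|^{-1/d}\big(r\mathbf 1\{b_t\in\mathcal A\}-\mathbb E_t\|\zeta_t\|\big),$$

so $\mathbb EJ_\sigma\ge r|\mathcal A|^{-1/d}/8$. Since $Y_0=\mathbb E_0x(b_\sigma)$, the right side of (9) is at most

$$\mathbb E\|x(b_\sigma)-Y_0\|\le\big(\mathbb E\|x(b_\sigma)-U_0\|^2\big)^{1/2}\le2\sqrt N.$$

Rearranging proves the lemma. □

To turn this into a bound on values, we use an environment in which the agent bets against the exact Bayesian forecast, in the manner of Kelly [1956].

**Theorem 4.** *For every Dirichlet prior there is $\eta_0>0$ with the following property. For every $\gamma\in[1/2,1)$ there is an environment with $H^{O(1)}$ states and actions, rewards in $[0,1]$ and zero costs, on which every slip scheme with $|\widehat B|\le\eta_0H^d$ has*

$$\widehat V_R^*-V_R^*\ge\eta_0H.$$

*Proof.* *Step 1: the environment.* Put $n=\lfloor H\rfloor$. In each of the first $2n$ steps, the factor is uniform on $\{1,\dots,G\}$. The state records the counts and a wealth $w$, initially $1$. The counts determine the true predictive distribution $p_t$ of the next outcome.

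An action is a vector $q$ indexed by the $D$ outcomes, with entries in $\{1,\dots,n^2+1\}/(n^2+D)$ and sum at most one. On outcome $o$, $\log w$ increases by $\log(q(o)/p_t(o))$, rounded down to a multiple of $n^{-2}$. After $2n$ steps the state is absorbing and pays $w/(1+w)$ per step. Earlier rewards are zero. The numbers of states and actions are polynomial in $n$.

In the true environment, wealth is a supermartingale under every policy. By concavity, $V_R^*\le H\gamma^{2n}/2$.

Fix a scheme. For the rest of the proof, $P$ and $\widehat P$ denote the laws of the outcomes and nodes in the first $2n$ steps, which do not depend on the actions. With $\widehat p_t(o)=\mathbb E_{b_t}[\theta_o]/G$, their likelihood ratio is

$$L=\frac{d\widehat P}{dP}=\prod_{t<2n}\frac{\widehat p_t(o_t)}{p_t(o_t)}.$$

The policy $q(o)=(\lfloor n^2\widehat p_t(o)\rfloor+1)/(n^2+D)$ ends with $w\ge Le^{-2(D+1)/n}$. Since $\mathbb E_PL=1$,

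$$\mathbb E_{\widehat P}\frac L{1+L}=\mathbb E_P\frac{L^2}{1+L}=\frac12+\frac14\mathbb E_P\frac{(L-1)^2}{L+1}.$$

Therefore

$$\widehat V_R^*-V_R^*\ge H\gamma^{2n}\Big(\tfrac14\mathbb E_P(\sqrt L-1)^2-O(1/n)\Big),\qquad\gamma^{2n}\ge\tfrac1{16}. \tag{10}$$

*Step 2: accurate values force accurate forecasts.* If the theorem fails, then for each $j\ge1$ there are a discount and a scheme with $|\widehat B|\le H^d/j$ and $\widehat V_R^*-V_R^*<H/j$. All limits below are as $j\to\infty$. Since $|\widehat B|\ge1$, we have $n\to\infty$. By (10), $\sqrt L\to1$ in $L^2(P)$.

Put $h_t^2=\sum_o(\sqrt{\widehat p_t(o)}-\sqrt{p_t(o)})^2$ and $\Sigma=\sum_{t<2n}h_t^2$. The $t$-th factor of $\sqrt L$ has conditional mean $1-h_t^2/2$, so $\mathbb E_P[\sqrt L\,e^{\Sigma/2}]\le1$. It follows that $\mathbb E_P[\sqrt L\,\Sigma]\le2(1-\mathbb E_P\sqrt L)\to0$, so $\Sigma\to0$ in probability.

Identify parameters with points of $\mathbb R^d$ by dropping the last coordinate of each factor. Let $\bar\theta(b)$ be the mean of $b$, and let $\bar\theta_t$ be the true posterior mean. Then

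$$\Sigma'=\sum_{t<2n}\|\bar\theta(b_t)-\bar\theta_t\|^2\le4G^2\Sigma\to0\quad\text{in probability.}$$

*Step 3: a parameter with few nodes nearby.* Let $\mathcal A_\theta=\{b:\|\bar\theta(b)-\theta\|\le j^{1/(2d)}n^{-1/2}\}$. Then

$$\int|\mathcal A_\theta|\,d\theta\lesssim|\widehat B|\,j^{1/2}n^{-d/2}=o(n^{d/2}).$$

The prior is equivalent to Lebesgue measure on the parameter set. Passing to a subsequence, we can thus fix an interior $\theta$ with

$$|\mathcal A_\theta|=o(n^{d/2}),\qquad\mathbb E_\theta\min(\Sigma',1)\to0. \tag{11}$$

*Step 4: the nodes track a random walk.* Work under this $\theta$, and extend the outcome and node sequences beyond time $2n$ by the same rule. For $i<m_g$, put $\xi_{t,gi}=\mathbf 1\{g_t=g\}(\mathbf 1\{i_t=i\}-\theta_{gi})$, where $o_t=(g_t,i_t)$. Let $U_t=\sum_{u<t}\xi_u$. These increments span $\mathbb R^d$, so they satisfy the hypotheses of Lemma 6 for some $r>0$ independent of $j$.

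Let $N=\lambda n$ for a small constant $\lambda$. Take $\sigma$ as in Lemma 6, and put $t=n+\sigma$ and $x(b)=\frac nG(\bar\theta(b)-\theta)$. If factor $g$ has been sampled $n_g$ times, then

$$\bar\theta_{t,gi}-\theta_{gi}=\frac{U_{t,gi}+O(1)}{|\alpha_g|+n_g},\qquad n_g=(1+o_P(1))\frac tG.$$

Every atom of $\sigma$ has mass at most $1/N$. So (11) gives $\|\bar\theta(b_t)-\bar\theta_t\|=o_P(n^{-1/2})$ on $\{\sigma<n\}$. On this event, which has probability at least $1-e^{-1/\lambda}$,

$$x(b_t)=\tfrac ntU_t+o_P(\sqrt n)=O_P(\sqrt n).$$

In particular, $\Pr(b_t\in\mathcal A_\theta)\ge1-e^{-1/\lambda}-o(1)$.

Let $\Pi$ be the projection onto the ball of radius $\sqrt n/\lambda$. Then

$$\|\Pi x(b_t)-U_t\|\le\|\Pi x(b_t)-\Pi(\tfrac ntU_t)\|+\tfrac\sigma t\|U_t\|+\tfrac\lambda{\sqrt n}\|U_t\|^2.$$

The three terms have mean squares at most $o(n)+4n\lambda^{-2}e^{-1/\lambda}$, $2\lambda^2n$ and $O(\lambda^2n)$ respectively. Hence

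$$\mathbb E\|\Pi x(b_t)-U_t\|^2\le(O(\lambda)+o(1))N.$$

For small fixed $\lambda$ and large $j$, Lemma 6 applies to $\Pi x$ and the process started at time $n$. It gives $|\mathcal A_\theta|\ge(r\sqrt{\lambda n}/32)^d$, contradicting (11). □

### 5.3 Comparison

With zero costs and $R_{\max}=1$, bound (8) reads $\eta H$. So for each fixed $\eta<\eta_0$, the smallest number of beliefs that achieves (8) in every environment is $\Theta(H^d)$. Table 1 compares this with the number that (1) requires.

| Dirichlet prior structure | Required by (1) | Necessary and sufficient |
|---|---|---|
| One shared failure probability | $\Omega(H^2)$ | $\Theta(H)$ |
| $G$ separate failure probabilities | $\Omega(H^{2G})$ | $\Theta(H^G)$ |
| $G$ factors with $d$ free parameters | $\Omega(H^{d+G})$ | $\Theta(H^d)$ |

Table 1: Number of beliefs at a fixed small accuracy $\eta$.

## 6 Conclusion and Future Work

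In this paper, we reduced the number of beliefs needed for constrained BRL by approximate linear programming from order $H^{d+G}$ to order $H^d$, and showed that this is optimal for Dirichlet priors. The same counters handle arbitrary priors with logarithmic overhead, and the executed controller is feasible and near-optimal.

Several questions remain. We have not determined the optimal dependence on $\eta$. For very small $\eta$, the $O((H\log(e/\eta))^D)$ exact posteriors of the first $\lceil H\log(1/\eta)\rceil$ steps form a smaller faithful scheme than (7). The environment in Theorem 4 grows with $H$, and its slips, like those of Lee *et al.* [2017], do not consult the physical state. The lower bound therefore does not address a fixed environment as $\gamma\to1$, or state-dependent slips. Finally, our constants are not optimized, and the construction has not been tested empirically.
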